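# THE EXACT COST OF PRIVACY IN FAIR MACHINE LEARNING AT EVERY LEVEL OF ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained to be fair on locally privatized sensitive attributes typically violates its fairness constraints out of sample by an amount of order $n^{-1/2}$. The constant is known for one estimator, under randomized response, in smooth parametric problems with a unique solution. We determine the smallest constant achievable by any learner with any locally private protocol, at every prescribed level of risk. The result covers any number of groups and needs no smoothness, uniqueness, or complexity assumption on the model class. A two-stage learner attains the bound.

## 1 INTRODUCTION

Enforcing group fairness requires information about group membership, which individuals may be unwilling to disclose. Local differential privacy lets each of them release a randomized report instead. The noise makes fairness constraints harder to estimate, so a model that satisfies them on the training data is less fair on new data.

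The paper *The Cost of Privacy in Fair Machine Learning* (henceforth CPF) quantifies this effect. Its Theorems 3.1 and 3.2 give the limiting normal law of the fairness violation of constrained empirical risk minimization under randomized response. They assume a finite-dimensional model, twice differentiable constraints, a unique solution and a positive definite Hessian. Differentiability excludes the indicator functions that define demographic parity and equality of opportunity. CPF leaves open whether another training method is more efficient.

We find the best possible violation among all procedures of a given accuracy. Our theory is

1. **exact:** The lower and upper bounds agree, including the constant. The lower bound applies to every learner and every fully interactive protocol, with the violation measured in any norm.
2. **general:** The model class may consist of all measurable classifiers, and any attainable risk level may be prescribed. The covariance in CPF is the value at one feasible point of the optimization problem that defines our bound.
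3. **constructive:** A learner that does not know the distribution attains the bound. Under the assumptions of CPF, and at the same accuracy, it can reduce a positive asymptotic variance to zero.

Section 2 describes the problem. Section 3 states the results, first for two groups and then in general. Section 4 solves two examples and Section 5 concludes. The proofs are in the appendices.

## 1.1 RELATED WORK

**Fair learning with private attributes.** Jagielski et al. (2019), Lamy et al. (2019), Mozannar et al. (2020), Celis et al. (2021) and Xue & Yu (2026) give guarantees for particular algorithms under several noise and privacy models. Ghoukasian & Asoodeh (2025) design local mechanisms as a pre-processing step for fairness. The closest work to ours is CPF. Xue et al. (2023) study the asymptotics of constraint satisfaction without privacy.

**Efficiency theory.** Steinberger (2024) finds the optimal asymptotic variance for a scalar parameter over sequentially interactive protocols, and attains it by choosing the mechanism on a pilot sample. Amorino & Gloter (2026) study the optimal mechanisms. Kormos & van der Vaart (2026) obtain semiparametric efficiency for a fixed mechanism. Duchi & Ruan (2021) prove local minimax bounds for the solution of a smooth constrained problem. In these works the target is fixed in advance. A fair learner selects, from the same data, the model whose violation is measured. Our lower bound has to allow for this selection.

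**Borrowed ideas.** Staircase mechanisms, and the optimality of randomized response for binary inputs, are due to Kairouz, Oh & Viswanath (2016). Barnes et al. (2020) use the product form of interactive likelihoods to bound expected Fisher information. We need a bound on the *observed* information, because the selected model may depend on it. The Gaussian-prior argument is the classical one of Hájek and Le Cam. Mixtures of classifiers appear in Agarwal et al. (2018), and enforcing fairness on a second sample appears in Woodworth et al. (2017), Cotter et al. (2019) and Mozannar et al. (2020). Khani et al. (2019) penalize loss variance for fairness, and Alabdulmohsin & Lucic (2021) derive ramp-shaped rules from a quadratic penalty.

## 2 PROBLEM SETUP

### 2.1 FAIR LEARNING OVER AN ARBITRARY MODEL CLASS

Let $W=(X,Y)$ take values in a Euclidean space, let $A\in\{0,\dots,K\}$, and put $k=K+1$. The law of $(W,A)$ is $P$. We write $e_a$ for the basis vectors of $\mathbb R^k$, $\mathbf 1$ for their sum, and $\eta(w)=\mathbb E[e_A\mid W=w]$.

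The models are $\theta_1,\theta_2,\dots$, and $\theta_j$ has a loss $\ell_j(W)$ and a fairness statistic $g_j(W)$. A *rule* $f$ draws a model at random at prediction time. We identify it with the averaged pair $(\ell_f,g_f)$. Let $\mathcal F_N$ be the mixtures of the first $N$ models, and let $\mathcal F$ be the closure of $\bigcup_N\mathcal F_N$ in $L^2(P_W)^2$. An uncountable class is represented by a countable dense subclass. For continuously parametrized models, halfspaces, or all Borel classifiers, this subclass can be chosen without knowing $P$.

The risk is $F(f)=\mathbb E\ell_f$. Given a function $h(W)$, let $p=\mathbb E[he_A]$, and let $B$ be the $K\times k$ matrix with rows $e_a^\top/p_a-e_0^\top/p_0$. The linear-fractional fairness violation is

$$c(f)=\left(\frac{\mathbb E[g_f\mid A=a]}{\mathbb E[h\mid A=a]}-\frac{\mathbb E[g_f\mid A=0]}{\mathbb E[h\mid A=0]}\right)_{a=1}^K=B\,\mathbb E[g_fe_A].$$

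Demographic parity has $g=\mathbf 1\{\widehat Y=1\}$ and $h=1$. Equality of opportunity has $g=\mathbf 1\{\widehat Y=Y=1\}$ and $h=\mathbf 1\{Y=1\}$.

Define the residual $u_f=g_f-\kappa_fh$, where $\kappa_f=\mathbb Eg_f/\mathbb Eh$. It is linear in $f$. Since $Bp=0$ and $\kappa_f$ is a weighted average of the group ratios,

$$c(f)=B\,\mathbb E[u_fe_A],\qquad |\mathbb E[u_fe_A]|\le C|c(f)|.\tag{2.1}$$

Here and below, $|\cdot|$ is the Euclidean norm and $C$ is a constant independent of $n$ and $f$.

### 2.2 LOCALLY PRIVATE PROTOCOLS

The learner sees $W_1,\dots,W_n$ and a transcript $O$, which includes its own randomness. A protocol is *$\varepsilon$-private* if, given the records, $O$ has density $\prod_iq_{i,A_i}$ with respect to a kernel $\nu(\cdot\mid W_{1:n})$, where

$$q_i=q_i(O,W_{1:n})\in\mathcal C=\{q\in\mathbb R_+^k:\max_aq_a\le e^\varepsilon\min_aq_a\}.$$

This includes fully interactive protocols in which users speak repeatedly. The factor $q_i$ collects the conditional densities of user $i$'s messages, and differential privacy of the transcript puts it in $\mathcal C$. For $\varepsilon=\infty$ the learner sees every $A_i$.

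Our learner uses simpler mechanisms. A *design* is a family of weights $\mu_z\ge0$, indexed by $z\in\{1,e^\varepsilon\}^k$, with $\sum_z\mu_zz=\mathbf 1$. A user in group $a$ reports $Z=z$ with probability $\mu_zz_a$. A *decoder* is a family of vectors $d_z$ with $\sum_z\mu_zd_zz^\top=I$, so that $\widehat A=d_Z$ is unbiased for $e_A$. A *scheme* $S$ is a bounded measurable map that assigns a design and a decoder to each $w$. Put

$$\Sigma(u,S)=\mathbb E\big[u^2\,B\widehat A\widehat A^\top B^\top\big],\qquad\Sigma(f,S)=\Sigma(u_f,S).$$

Randomized response, denoted $S^\circ$, has the design $\mu^\circ$ with weight $\gamma=1/(K+e^\varepsilon)$ on each vector with exactly one entry $e^\varepsilon$. Its decoder is unique on those vectors. For $\varepsilon=\infty$ the only scheme is $\widehat A=e_A$, and we write $\Sigma_\infty(f)$.

### 2.3 EFFICIENCY AT A GIVEN ACCURACY

A *procedure* is a sequence of protocols with measurable outputs $\widehat f_n\in\mathcal F$. It is *$r$-accurate* if $F(\widehat f_n)\le r+o_p(1)$ under $P$. No convergence of $\widehat f_n$ is required.

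Violations are scored by a function $L$ on $\mathbb R^K$. We take $L$ to be a continuous, nondecreasing, nonconstant function of some norm, with $L(0)=0$ and at most polynomial growth. Examples are $|x|^2$ and $\max_a|x_a|$. Write

$$\Lambda(\Sigma)=\mathbb EL(\xi),\qquad\Lambda_R(\Sigma)=\mathbb E[L(\xi)\wedge R],\qquad \xi\sim\mathcal N(0,\Sigma).$$

To exclude procedures that have $P$ built in, we evaluate them locally uniformly. Densities are taken with respect to $P_W\otimes\text{counting measure}$, so $P$ has density $\eta$. Let $\mathcal P_n(R)$ consist of the laws whose density is uniformly within $R/\sqrt n$ of $\eta$. The *asymptotic violation* of a procedure is

$$\mathcal R=\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{P'\in\mathcal P_n(R)}\mathbb E_{P'}\Big[L\big(\sqrt n\,c_{P'}(\widehat f_n)\big)\wedge R\Big].$$

## 3 THE OPTIMAL PRIVACY COST IN FAIR MACHINE LEARNING

We make two standing assumptions.

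1. **moments:** $\sup_j\mathbb E[\ell_j^4+g_j^4]+\mathbb Eh^4<\infty$, and $p_a>0$ for all $a$.
2. **nondegeneracy:** $0$ is an interior point of $c(\mathcal F)$.

The moment bound is automatic for classification with the zero-one loss. It is uniform over the class, whereas CPF states sub-Gaussian conditions at its solution $\theta^\star$ only. Nondegeneracy follows from the assumptions of CPF, because a unique Lagrange multiplier forces the Jacobian of $c$ at $\theta^\star$ to have full rank.

Let $\mathcal F(r)=\{f\in\mathcal F:c(f)=0,\ F(f)\le r\}$. As $\mathcal F$ is weakly compact, there is a least $r$ for which this set is nonempty, denoted $r_{\min}$. At that endpoint alone we use the condition

$$\sup_{f\in\mathcal F}\operatorname{dist}(f,\mathcal F_N)=o(1/\log N).\tag{3.1}$$

It holds if the models run through successively finer grids of a compact finite-dimensional set on which $(\ell,g)$ is Hölder continuous in $L^2$.

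**The two-stage learner.** Let $m=\lceil n^{1/3}\rceil$, $N=\lceil m^{1/8}\rceil$ and $J=\lceil\sqrt{\log m}\rceil$. Let $S_1,S_2,\dots$ be the fixed dense list of schemes from Appendix C.

1. The first $m$ users apply randomized response. Estimate each expectation $\mathbb E\psi(W,A)$ by $m^{-1}\sum_{i\le m}\sum_a\psi(W_i,a)\widehat A_{ia}$. Form plug-in estimates $\check F,\check c,\check\Sigma$, replacing the last by its positive semidefinite part. Let $(\check f,\check S)$ minimize, over $\mathcal F_N\times\{S_1,\dots,S_J\}$,
$$\Lambda(\check\Sigma(f,S))+(\log m)\big\{(\check F(f)-r)_++|\check c(f)|\big\}.\tag{3.2}$$
2. The other users report through $\check S$. Let $\widehat c$ be the plug-in estimate of $c$ from their reports. Output $\widehat f_n=(1-\alpha)\check f+\alpha f'$, where $f'\in\mathcal F_J$ and $\alpha\in[0,1]$ is as small as possible subject to $\widehat c(\widehat f_n)=0$.

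If a step is undefined, output $\theta_1$. Each user reports once, so the protocol is $\varepsilon$-private.

For two groups the optimum is the value of a convex quadratic program. Let $\chi_\varepsilon=e^\varepsilon/(e^\varepsilon-1)^2$ and $\chi_\infty=0$.

**Theorem 3.1** (Optimal privacy cost for two groups). *Let $K=1$, $\varepsilon\in(0,\infty]$ and $r\ge r_{\min}$. Define*

$$\sigma_\varepsilon^2(f)=\mathbb E\left[\frac{u_f^2}{p_A^2}\right]+\chi_\varepsilon\left(\frac1{p_0}+\frac1{p_1}\right)^2\mathbb Eu_f^2,\qquad V_\varepsilon(r)=\min_{f\in\mathcal F(r)}\sigma_\varepsilon^2(f).$$

*(i) For every $L$, every $r$-accurate $\varepsilon$-private procedure has $\mathcal R\ge\Lambda(V_\varepsilon(r))$.*

*(ii) If $r>r_{\min}$ or (3.1) holds, the two-stage learner is $r$-accurate. For every $R$ and every sequence $P_n\in\mathcal P_n(R)$,*
$$\sqrt n\,c_{P_n}(\widehat f_n)\xrightarrow{d}\mathcal N(0,V_\varepsilon(r))\quad\text{under }P_n.$$
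*This remains true if every $S_j$ is randomized response, so no interaction is needed.*

The ratio $V_\varepsilon(r)/V_\infty(r)$ thus compares the best private learner with the best non-private learner of equal accuracy. Let $\rho=\min_ap_a/\max_ap_a$. Bounding $p_A$ by its two extreme values gives

$$\{1+\chi_\varepsilon(1+\rho)^2\}V_\infty(r)\le V_\varepsilon(r)\le\{1+\chi_\varepsilon(1+1/\rho)^2\}V_\infty(r).$$

For balanced groups the cost is exactly $(1-2\gamma)^{-2}$, for every model class and risk level.

### 3.1 GENERAL THEORY

**Any number of groups.** With more groups the mechanism must be optimized too. Define

$$\mathcal L_\varepsilon(r)=\inf\big\{\Lambda(\Sigma(f,S)):f\in\mathcal F(r),\ S\text{ a scheme}\big\}.\tag{3.3}$$

**Theorem 3.2** (Optimal privacy cost in general). *Let $K\ge1$, $\varepsilon\in(0,\infty]$ and $r\ge r_{\min}$. The minimum of $\mathcal R$ over $r$-accurate $\varepsilon$-private procedures equals $\mathcal L_\varepsilon(r)$. Moreover:*

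*(i) Suppose the outputs of such a procedure lie in a weakly closed set $\mathcal G\subseteq\mathcal F$ that meets $\mathcal F(r)$. Then $\mathcal R\ge\mathcal L_\varepsilon(r;\mathcal G)$, the infimum (3.3) restricted to $f\in\mathcal G$.*

*(ii) If $r>r_{\min}$ or (3.1) holds, the two-stage learner is $r$-accurate and attains $\mathcal L_\varepsilon(r)$. Under any $P_n\in\mathcal P_n(R)$, the matrix $\Sigma_n=\Sigma(\check f,\check S)$ is bounded in probability and $\Lambda(\Sigma_n)\to\mathcal L_\varepsilon(r)$ in probability. Given the first stage, the law of $\sqrt n\,c_{P_n}(\widehat f_n)$ is within $o_p(1)$ of $\mathcal N(0,\Sigma_n)$ in bounded-Lipschitz distance.*

**Comparison with constrained empirical risk minimization.** Consider the setting of CPF under our moment assumption, with models dense in its parameter set $\Theta$. Put $r^\star=F(\theta^\star)$ and let $\varepsilon<\infty$.

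**Proposition 3.3.** *(a) The non-private and private limiting covariances in CPF are $\Sigma_\infty(\theta^\star)$ and $\Sigma(\theta^\star,S^\circ)$. In particular, $\mathcal L_\varepsilon(r^\star)$ is at most the value of $\Lambda$ at the latter.*

*(b) If $K=1$, every $r^\star$-accurate $\varepsilon$-private procedure that returns a single model in $\Theta$ has $\mathcal R\ge\Lambda(\Sigma(\theta^\star,S^\circ))$.*

*(c) There is a constant scheme $S'$ such that, for every $f$,*
$$\Sigma(f,S^\circ)-\Sigma_\infty(f)\succeq\frac{K+e^\varepsilon}{e^{\varepsilon/2}(e^{\varepsilon/2}+1)^2}\,\big\{\Sigma(f,S')-\Sigma_\infty(f)\big\}.$$

These results settle the efficiency question in CPF. For two groups its variance cannot be improved by a learner that returns a single model. A learner that mixes models can improve it by an unbounded factor (Example 4.2). For many groups, changing the mechanism removes a factor of order $K$ from the privacy term at fixed $\varepsilon$. This last comparison is familiar from frequency estimation (Kairouz, Bonawitz & Ramage, 2016).

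## 4 EXAMPLES

**Example 4.1** (Demographic parity over all classifiers). Let $X$ be uniform on $[0,1]^2$, with $\mathbb P(Y=1\mid X)=X_1$ and $\mathbb P(A=1\mid X,Y)=X_2$. Use the zero-one loss and all Borel classifiers, so that a rule is an acceptance probability $f(X)\in[0,1]$. The classifier $\mathbf 1\{X_2>1/2\}$ and its complement have $c=\pm1/2$, which gives nondegeneracy. Here $r_{\min}=1/4$, and

$$V_\varepsilon\left(\tfrac14+\Delta\right)=\frac{1-4\sqrt{\Delta/3}}{(1-2\gamma)^2},\qquad0\le\Delta\le\tfrac1{12}.$$

To see this, note that $\sigma_\varepsilon^2(f)=4\operatorname{Var}(f)/(1-2\gamma)^2$ and $F(f)=\frac12-2\mathbb E[(X_1-\frac12)f]$. For $0<t\le1$, let $f_t$ be $\frac12+(X_1-\frac12)/t$ clipped to $[0,1]$. The pair $(f_t,\frac12)$ satisfies the first-order conditions for minimizing the convex function $\mathbb E(f-\kappa)^2+F(f)/t$ over $(f,\kappa)$. So $f_t$ has the least variance at its risk. It is fair, because $X_1$ is independent of $A$. Integration gives $F(f_t)=\frac14+t^2/12$ and $\operatorname{Var}(f_t)=\frac14-t/6$. At $\Delta=0$ the only feasible rule is the Bayes classifier, of variance $\frac14$.

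The curve has infinite slope at $\Delta=0$. One percentage point of accuracy buys a 23% reduction in variance.

**Example 4.2** (A gain at no cost in accuracy). Let $A$ be balanced, and let $X_1,X_2$ be uniform signs. Suppose $X_2$ is independent of $(X_1,A)$ and $\mathbb E[X_1\mid A]=A-\frac12$. Take $Y=X_1$, $h=1$, $\Theta=[-2,2]$, and

$$g_\theta=\theta X_1+(1-\theta^4)X_2,\qquad\ell_\theta=(Y-g_\theta)^2.$$

Then $c(\theta)=\theta$ and $F(\theta)=(1-\theta)^2+(1-\theta^4)^2$. The assumptions of CPF hold with $\theta^\star=0$, multiplier $2$ and Hessian $2$. Its variances are $4$ without privacy and $4/(1-2\gamma)^2$ with privacy.

The equal mixture of $\theta=\pm1$ has risk $2=F(\theta^\star)$ and $g_f=0$. Hence $V_\varepsilon(2)=0$. Mixing $\pm\sqrt{0.9}$ shows that $r_{\min}<2$. The private two-stage learner therefore has violation $o_p(n^{-1/2})$ at the same accuracy, which improves even on the non-private estimator of CPF.

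## 5 SUMMARY AND DISCUSSION

We have determined the first-order trade-off between risk, fairness violation and local privacy. Among the fair rules that meet the risk target, an optimal learner picks the one whose fairness can be measured most precisely, and then calibrates it. Neither further interaction nor any other data-dependent selection improves on this. The complexity of the class does not add to the constant.

The results are asymptotic, with $P$, $K$ and $\varepsilon$ fixed, and only $A$ is protected. We give no rate for the convergence of the risk and do not claim that (3.2) is computationally efficient. Finite-sample versions for structured classes remain open.

## A PRELIMINARIES

Anderson's (1955) inequality gives $\mathbb EL(x+\xi)\ge\mathbb EL(\xi)$ for every $x$ and every centered Gaussian $\xi$, and likewise for $L\wedge R$. It follows that $\Lambda$ and $\Lambda_R$ are monotone in the semidefinite order. Also, $\Lambda$ is continuous, $\Lambda(\Sigma)<\sup L$, and $\Lambda(\Sigma)\to\sup L$ as $\|\Sigma\|\to\infty$.

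For $\varepsilon<\infty$, a design $\mu$ and a probability vector $\eta$, define

$$M(\mu,\eta)=\sum_z\mu_z\frac{zz^\top}{z\cdot\eta}.$$

We use three facts.

**(A1)** The vectors $z\in\{1,e^\varepsilon\}^k$ generate the cone $\mathcal C$, since $q/\min_aq_a\in[1,e^\varepsilon]^k$ for nonzero $q\in\mathcal C$. The vector $\mathbf 1$ is interior to $\mathcal C$. By Cauchy–Schwarz, the positively homogeneous map $q\mapsto qq^\top/(q\cdot\eta)$ is subadditive on $\mathcal C$ in the semidefinite order.

**(A2)** The matrix $M(\mu^\circ,\eta)$ is positive definite, uniformly in $\eta$. So any measurable design $\mu(w)\ge\alpha\mu^\circ$, with $\alpha>0$ fixed, becomes a scheme with the decoder $d_z=M^{-1}z/(z\cdot\eta(w))$, where $M=M(\mu(w),\eta(w))$. For this scheme, $\mathbb E[\widehat A\widehat A^\top\mid W]=M^{-1}$.

**(A3)** For any scheme and any $x,y\in\mathbb R^k$,
$$\mathbb E[(x\cdot\widehat A)^2\mid W]\ge2x\cdot y-y^\top M(\mu(W),\eta(W))y.$$
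Indeed, $Z=z$ has probability $\mu_z\,z\cdot\eta$ given $W$. Expand the conditional mean of $(x\cdot d_Z-(Z\cdot y)/(Z\cdot\eta))^2$ and use $\sum_z\mu_zd_zz^\top=I$.

The next lemma takes the place of complexity assumptions. Its projections act on $L^2(P_W)$ if $\varepsilon<\infty$, and on $L^2(P)$ otherwise.

**Lemma A.1.** *Let $f_j\in\mathcal G$ satisfy $c(f_j)\to0$ and $\limsup F(f_j)\le r$. Let $\Pi_j$ be orthogonal projections converging strongly to the identity, and let $S^j$ be any schemes. If $\vartheta_j\to1$ and $R_j\to\infty$, with $R_j=\infty$ allowed, then*
$$\liminf_j\Lambda_{R_j}\big(\Sigma(\Pi_ju_{f_j},S^j)/\vartheta_j\big)\ge\mathcal L_\varepsilon(r;\mathcal G).$$

*Proof.* Pass to a subsequence realizing the lower limit. If the matrices $\Sigma(\Pi_ju_{f_j},S^j)$ are unbounded, that limit is $\sup L$ and we are done. Otherwise we may assume that they converge to some $\Sigma$, so the limit is $\Lambda(\Sigma)$. We may also assume that $f_j$ converges weakly to some $f\in\mathcal G\cap\mathcal F(r)$. Since the $\Pi_j$ are self-adjoint, $\Pi_ju_{f_j}\to u_f$ weakly.

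If $\varepsilon=\infty$, weak lower semicontinuity of nonnegative quadratic forms gives $\Sigma\succeq\Sigma_\infty(f)$, which suffices.

If $\varepsilon<\infty$, assume further that the designs converge weak-$*$ in $L^\infty(P_W)$. The limit $\mu(w)$ is a design almost everywhere. Integrating (A3) and passing to the limit gives, for $x\in\mathbb R^K$ and $y\in L^2(P_W)^k$,

$$x^\top\Sigma x\ge\mathbb E\big[2u_f\,x^\top By-y^\top M(\mu,\eta)y\big].$$

Let $S_{(\alpha)}$ be the scheme that (A2) builds from $(1-\alpha)\mu+\alpha\mu^\circ$. Its matrix satisfies $M_\alpha\succeq(1-\alpha)M(\mu,\eta)$. The choice $y=(1-\alpha)u_fM_\alpha^{-1}B^\top x$ yields $\Sigma\succeq(1-\alpha)\Sigma(f,S_{(\alpha)})$. Hence $\Lambda(\Sigma/(1-\alpha))\ge\mathcal L_\varepsilon(r;\mathcal G)$. Let $\alpha\to0$. $\square$

**Lemma A.2.** *Let $\varepsilon<\infty$, and let the records be independent with a density $\zeta$ satisfying $\mathbf 1\cdot\zeta(w)=1$. Let $\xi(w)\in\mathbb R^k$ be bounded, with $\int\mathbf 1\cdot\xi\,dP_W=0$. For an $\varepsilon$-private protocol, put $D_i=(q_i\cdot\xi(W_i))/(q_i\cdot\zeta(W_i))$. Then $|D_i|\le D:=e^\varepsilon\sup_w\|\xi(w)\|_1$, and $\mathbb E\prod_{i\in\mathcal I}D_i=0$ for every nonempty index set $\mathcal I$. If $D\le1/4$, then $\mathbb E\prod_i(1+D_i)^2\le e^{2nD^2}$.*

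*Proof.* The bound on $D_i$ follows from $q_i\in\mathcal C$. The observation $(W_{1:n},O)$ has density $\prod_iq_i\cdot\zeta(W_i)$. Since $\int\prod_iq_{i,a_i}\,d\nu=1$ for every $a_{1:n}$,

$$\mathbb E\prod_{i\in\mathcal I}D_i=\iint\prod_{i\in\mathcal I}q_i\cdot\xi(w_i)\prod_{i\notin\mathcal I}q_i\cdot\zeta(w_i)\,d\nu\,dP_W^n=\Big(\int\mathbf 1\cdot\xi\,dP_W\Big)^{|\mathcal I|}=0.$$

Thus $\mathbb E\prod_i(1+2D_i)=1$. For $D\le1/4$ we have $(1+D_i)^2\le(1+2D_i)(1+2D^2)$, which gives the last claim. $\square$

## B PROOF OF THEOREM 3.2(i)

Assume first that $\varepsilon<\infty$. Choose nested finite partitions of the $w$-space, indexed by $j$, that generate the Borel sets. Arrange that $\eta$ varies by at most $\delta=1/j$ in $\ell^1$ on each cell of partition $j$. Let $\Pi_j$ be conditional expectation on that partition. Put $\vartheta_j=(1+\delta)(1+2e^\varepsilon\delta)+\delta$ and

$$\lambda_j=\inf\big\{\Lambda_j(\Sigma(\Pi_ju_f,S)/\vartheta_j):f\in\mathcal G,\ |c(f)|\le\delta,\ F(f)\le r+\delta,\ S\text{ a scheme}\big\}.$$

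Lemma A.1 gives $\liminf_j\lambda_j\ge\mathcal L_\varepsilon(r;\mathcal G)$. It remains to show $\mathcal R\ge\lambda_j$ for fixed $j$, and we may assume $\lambda_j>0$. Index the cells of positive probability by $b$, and let $\omega_b=P_W(b)$. By (A2), we can fix $\tau$ such that $2\tau^{-2}I\preceq\delta\omega_bM(\mu^\circ,\eta)$ for all $b$ and $\eta$.

**Step 1: a local model.** Fix $T>0$, and let $v=(\omega_b\mathbf 1)_b$. For $t=(t_b)_b$ with $t_b\in\mathbb R^k$ and $|t|\le T$, define

$$\zeta_0=\Big(1-\frac{2kT}{\sqrt n}\Big)\eta+\frac{2T}{\sqrt n}\mathbf 1,\qquad\zeta_t(w)=\Big(1-\frac{t\cdot v}{\sqrt n}\Big)\zeta_0(w)+\frac{t_b}{\sqrt n}\quad(w\in b).$$

The shift from $\eta$ to $\zeta_0$ keeps $\zeta_t$ nonnegative for large $n$, even where $\eta$ has zero entries. So $\zeta_t$ defines a law $P_t\in\mathcal P_n(R)$, for some $R=R(T)\ge j$. A subscript $t$ refers to this law.

Let $y_i=q_i/(q_i\cdot\zeta_0(W_i))$, whose entries lie in $[e^{-\varepsilon},e^\varepsilon]$. Let $x_i$ have block $y_i$ at the cell of $W_i$ and zeros elsewhere, and put $s_i=x_i-v$. The likelihood ratio of the observation under $P_t$ against $P_0$ is

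$$\mathrm{LR}_t=\prod_i\Big(1+\frac{t\cdot s_i}{\sqrt n}\Big)=\exp\Big\{t\cdot U_n-\tfrac12t^\top\Omega_nt+o(1)\Big\},\tag{B.1}$$

where $U_n=n^{-1/2}\sum_is_i$ and $\Omega_n=n^{-1}\sum_is_is_i^\top$. The $s_i$ are bounded, so the remainder is uniform in $t$ and in the observation.

Apply Lemma A.2 with $\zeta=\zeta_0$ and $\xi=\zeta_t-\zeta_0$. For large $n$ it gives

$$\mathbb E_0|U_n|^2\le C,\qquad\mathbb E_0\mathrm{LR}_t^2\le e^{C|t|^2},$$

with $C$ independent of $T$. Apply it again with $\zeta=\eta$ and $\xi=\zeta_0-\eta$. This shows that the likelihood ratio of $P_0$ against $P$ has bounded second moment, so $F(\widehat f_n)\le r+o_p(1)$ under $P_0$ as well.

For $\bar s>0$, let $E_n=\{|U_n|\le\bar s,\ F(\widehat f_n)\le r+\delta\}$. The Chebyshev and Cauchy–Schwarz inequalities give

$$\limsup_nP_t(E_n^c)\le Ce^{C|t|^2}/\bar s.\tag{B.2}$$

**Step 2: the observed information is dominated by that of a scheme.** Work on $E_n$, with $n$ large. The mean $\bar x$ of the $x_i$ satisfies $|\bar x-v|\le\bar s/\sqrt n$, and

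$$\Omega_n=\frac1n\sum_ix_ix_i^\top-\bar x\bar x^\top+(\bar x-v)(\bar x-v)^\top.$$

Hence $H=\Omega_n+\tau^{-2}I$ is at most the block-diagonal matrix with blocks

$$H_b=\frac1n\sum_{i:W_i\in b}y_iy_i^\top+2\tau^{-2}I.$$

The vector $(1+\delta)\mathbf 1-(n\omega_b)^{-1}\sum_{i:W_i\in b}y_i$ equals $\delta\mathbf 1+o(1)$, so it lies in $\mathcal C$. Using (A1), write this vector and each $y_i/(n\omega_b)$ as nonnegative combinations of the vectors $z$. The summed coefficients are $(1+\delta)\mu_b$ for some design $\mu_b$.

For every $w\in b$ and $W_i\in b$, we have $y_i\cdot\eta(w)\le1+2e^\varepsilon\delta$, because $y_i\cdot\zeta_0(W_i)=1$. Subadditivity now gives

$$\frac1{n\omega_b}\sum_{i:W_i\in b}y_iy_i^\top\preceq\frac{1+2e^\varepsilon\delta}{n\omega_b}\sum_{i:W_i\in b}\frac{y_iy_i^\top}{y_i\cdot\eta(w)}\preceq(\vartheta_j-\delta)M(\mu_b,\eta(w)).$$

Set $\mu_b'=\{(\vartheta_j-\delta)\mu_b+\delta\mu^\circ\}/\vartheta_j$. By the choice of $\tau$,

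$$H_b\preceq\vartheta_j\omega_bM(\mu_b',\eta(w))\qquad\text{for all }w\in b.\tag{B.3}$$

Let $S$ be the scheme that (A2) builds from the designs $\mu_b'$. It depends on the observation.

**Step 3: the posterior violation of the selected rule.** Let $\pi=\mathcal N(0,\tau^2I)$. Completing the square gives

$$\exp\{t\cdot U_n-\tfrac12t^\top\Omega_nt\}\,\pi(dt)=\Upsilon_nG_n(dt),\qquad G_n=\mathcal N(H^{-1}U_n,H^{-1}),$$

with a normalizing factor $\Upsilon_n$. On $E_n$ we have $G_n(|t|>T)\le\beta_T:=(\tau^4\bar s^2+\tau^2\dim t)/T^2$. We claim that, uniformly on $E_n$,

$$\int_{|t|\le T}\big[L(\sqrt n\,c_t(\widehat f_n))\wedge j\big]\,G_n(dt)\ge\lambda_j-j\beta_T-o(1).\tag{B.4}$$

The rule $f=\widehat f_n$ is fixed in this integral. Uniformly over $\mathcal F$, we have $c_t=c+O(n^{-1/2})$. So if $|c(f)|>n^{-1/4}$, the integrand tends uniformly to $\sup(L\wedge j)\ge\lambda_j$, and (B.4) holds.

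Suppose instead that $|c(f)|\le n^{-1/4}$. Let $\bar u_b$ be the value of $\Pi_ju_f$ on $b$. Since $B_t\mathbb E_t[he_A]=0$, we have $c_t(f)=B_t\mathbb E_t[u_fe_A]$. Here $B_t=B+O(n^{-1/2})$ and

$$\mathbb E_t[u_fe_A]=\Big(1-\frac{t\cdot v}{\sqrt n}\Big)\mathbb E_0[u_fe_A]+\frac1{\sqrt n}\sum_b\omega_b\bar u_bt_b.$$

By (2.1), $\mathbb E_0[u_fe_A]=O(n^{-1/4})$. Therefore

$$\sqrt n\,c_t(f)=\sqrt n\,B\,\mathbb E_0[u_fe_A]+\sum_b\omega_b\bar u_bBt_b+O(n^{-1/4}).$$

The first term does not depend on $t$. Under $G_n$ the second is Gaussian, with covariance at least

$$\sum_b\omega_b^2\bar u_b^2BH_b^{-1}B^\top\succeq\Sigma(\Pi_ju_f,S)/\vartheta_j.$$

The last inequality comes from inverting (B.3) and averaging over $w\in b$. The pair $(f,S)$ is admissible in the definition of $\lambda_j$. Anderson's inequality and the uniform continuity of $L\wedge j$ prove (B.4).

**Step 4: conclusion.** The supremum over $\mathcal P_n(R)$ in the definition of $\mathcal R$ is at least

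$$\mathbb E_0\int_{|t|\le T}\big[L(\sqrt n\,c_t(\widehat f_n))\wedge j\big]\,\mathrm{LR}_t\,\pi(dt).$$

By (B.1), $\mathbb E_0[\Upsilon_n\mathbf 1_{E_n}]\ge(1-o(1))\int_{|t|\le T}P_t(E_n)\,\pi(dt)$. Take $T$ large enough that $j\beta_T<\lambda_j$. Then (B.1), (B.2), (B.4) and Fatou's lemma give

$$\mathcal R\ge(\lambda_j-j\beta_T)\int_{|t|\le T}\big(1-Ce^{C|t|^2}/\bar s\big)_+\,\pi(dt).$$

Letting $T\to\infty$ and then $\bar s\to\infty$ yields $\mathcal R\ge\lambda_j$.

**The case $\varepsilon=\infty$.** Use the cells $b\times\{a\}$ of positive probability $v_{ba}$, let $\Pi_j$ condition on them, and take $\vartheta_j=1+\delta$. Let $x(w,a)$ be their indicator vector, and define $dP_t/dP=1+t\cdot(x-v)/\sqrt n$. The vectors $s_i=x(W_i,A_i)-v$ are independent, bounded and centered, so (B.1) and (B.2) hold.

In Step 2, $n^{-1}\sum_ix_ix_i^\top=\operatorname{diag}(\bar x)$. Hence, for a sufficiently large fixed $\tau$, we have $H\preceq\vartheta_j\operatorname{diag}(v)$ on $E_n$ for large $n$. In Step 3 the linear term is $\sum_{b,a}v_{ba}\bar u_{ba}t_{ba}Be_a$. Its covariance is at least $\mathbb E[(\Pi_ju_f)^2Be_Ae_A^\top B^\top]/\vartheta_j$. The rest of the proof is unchanged. $\square$

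## C PROOF OF THEOREM 3.2(ii) AND OF THE MINIMUM VALUE

**The list of schemes.** Fix a countable dense set of design–decoder pairs and a countable algebra generating the Borel sets. List all maps that take finitely many values in this dense set and have level sets in this algebra. Repeat entries so that the decoder of $S_j$ is bounded by $Cj$. Every scheme is a bounded limit in $P_W$-probability of listed schemes, and $\Sigma(f,S)$ is continuous under such limits. For fixed $S$ it is also $L^2$-continuous in $f$. If $\varepsilon=\infty$, use $\widehat A=e_A$ throughout.

**Step 1: the first stage.** The laws of the first $m$ records under $P_n$ and $P$ differ by $O(m/\sqrt n)=o(1)$ in total variation. So we may analyze this stage under $P$.

The plug-in estimates are built from $O(N^2J)$ basic averages. These estimate $\mathbb E\ell_i$, $\mathbb E[g_ie_A]$, $p$, and $\mathbb E[\psi\psi'\widehat A\widehat A^\top]$ under each $S_j$ with $j\le J$, where $\psi,\psi'\in\{h,g_1,\dots,g_N\}$. Each average is unbiased with variance $O(J^4/m)$. Their largest error is therefore $O_p(NJ^{5/2}/\sqrt m)$. The coefficients of $u_f$ in $h,g_1,\dots,g_N$ are bounded in $\ell^1$, and substituting estimates for $B$ and $\kappa_f$ costs at most a further factor $O(J^2)$. Thus $\check F$, $\check c$ and $\check\Sigma$ have uniform error $O_p(m^{-1/4})$ over the search set.

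By nondegeneracy, $c(\mathcal F)$ contains a simplex with $0$ in its interior. Approximating its vertices, we find $J_0$ and $\beta>0$ such that

$$c(\mathcal F_{J_0})\supseteq\{x:|x|\le2\beta\}.\tag{C.1}$$

Given $\delta>0$, choose $f\in\mathcal F(r)$ and a listed $S_j$ with $\Lambda(\Sigma(f,S_j))<\mathcal L_\varepsilon(r)+\delta$. We approximate $f$ in one of two ways.

- Under (3.1), take an element of $\mathcal F_N$ at distance $o(1/\log m)$ from $f$.
- If $r>r_{\min}$, mix $f$ with a small amount of a rule in $\mathcal F(r_{\min})$, so that its risk is strictly below $r$. Approximate the result by a finite mixture, and restore $c=0$ by a further small mixture using (C.1). This gives a fixed finite mixture in $\mathcal F(r)$ arbitrarily close to $f$.

In either case the minimum of (3.2) is at most $\mathcal L_\varepsilon(r)+\delta+o_p(1)$. Both terms in (3.2) are nonnegative and $\delta$ is arbitrary, so

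$$\Lambda(\check\Sigma(\check f,\check S))\le\mathcal L_\varepsilon(r)+o_p(1),\qquad(F(\check f)-r)_++|c(\check f)|=O_p(1/\log m).\tag{C.2}$$

Because $\mathcal L_\varepsilon(r)<\sup L$, the matrices $\check\Sigma(\check f,\check S)$ and $\Sigma_n$ are bounded in probability. Continuity gives $\Lambda(\Sigma_n)\le\mathcal L_\varepsilon(r)+o_p(1)$. The reverse inequality follows from (C.2) and Lemma A.1 with identity projections and $\mathcal G=\mathcal F$.

**Step 2: calibration.** Condition on the first stage. Let $\mathbb E_n$ and $B_n$ refer to $P_n$, and let $\widehat B$ be the second-stage estimate of $B$. Keeping $u_f$ as defined under $P$, put

$$\mathbb G(f)=\frac1{n-m}\sum_{i>m}u_f(W_i)\widehat A_i-\mathbb E_n[u_fe_A].$$

The matrices $\widehat B$ and $B_n$ annihilate the corresponding versions of $p$. This gives the exact identity

$$\widehat c(f)-c_{P_n}(f)=\widehat B\,\mathbb G(f)+(\widehat B-B_n)\mathbb E_n[u_fe_A].\tag{C.3}$$

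We have $B_n-B=O(n^{-1/2})$. Since $|\widehat A_i|\le CJ$, second-moment bounds give

$$\|\widehat B-B_n\|+|\mathbb G(\check f)|=O_p(J/\sqrt n),\qquad\sup_{f\in\mathcal F_J}|\mathbb G(f)|=O_p(J^{3/2}/\sqrt n).$$

In particular, $\widehat c-c\to0$ uniformly on $\mathcal F_J$ in probability. By (C.1) and a comparison of support functions, the compact convex set $\widehat c(\mathcal F_J)$ contains the ball of radius $\beta$ with probability tending to one. The second stage is then feasible, and

$$\alpha\le|\widehat c(\check f)|/\beta=O_p(1/\log m).$$

With (C.2), this shows that $F(\widehat f_n)\le r+o_p(1)$ and $c(\widehat f_n)=O_p(1/\log m)$.

**Step 3: the limit law.** Substitute $\widehat f_n$ into (C.3). Using $\widehat c(\widehat f_n)=0$, the linearity of $\mathbb G$ and (2.1), we obtain

$$\sqrt n\,c_{P_n}(\widehat f_n)=-\sqrt n\,B\,\mathbb G(\check f)+O_p\Big(\frac{J^{3/2}}{\log m}+\frac{J^2}{\sqrt n}\Big).$$

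The remainder is $o_p(1)$. Given the first stage, the vectors $u_{\check f}(W_i)B\widehat A_i$ are independent and identically distributed. Their covariance is $\Sigma_n+O(J^2/\sqrt n+|c(\check f)|^2)$, and their third absolute moments are $O(J^3)=o(\sqrt n)$. Lyapunov's theorem gives the normal approximation uniformly over bounded covariances, which proves the stated conditional limit.

Finally, choose $P_n$ to attain the supremum over $\mathcal P_n(R)$ up to $o(1)$. That supremum equals $\mathbb E\Lambda_R(\Sigma_n)+o(1)$. Since $\Lambda_R\le\Lambda\wedge R$,

$$\limsup_n\sup_{P'\in\mathcal P_n(R)}\mathbb E_{P'}\big[L(\sqrt n\,c_{P'}(\widehat f_n))\wedge R\big]\le\mathcal L_\varepsilon(r).\tag{C.4}$$

Together with part (i), this proves (ii).

**The endpoint without (3.1).** Let $r=r_{\min}$, and consider the learner with target $r+1/j$. By (C.4) and the monotonicity of $\mathcal L_\varepsilon$, there are increasing $n_j$ such that two bounds hold for $n\ge n_j$. Its risk exceeds $r+2/j$ with probability at most $1/j$, and the supremum in (C.4) with $R=j$ is at most $\mathcal L_\varepsilon(r)+1/j$. Use this learner for $n_j\le n<n_{j+1}$. The resulting procedure is $r$-accurate and has $\mathcal R\le\mathcal L_\varepsilon(r)$. In this case alone, the schedule may depend on $P$. $\square$

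## D PROOFS OF THEOREM 3.1 AND PROPOSITION 3.3

*Proof of Theorem 3.1.* For $\varepsilon=\infty$, $\Sigma_\infty(f)=\sigma_\infty^2(f)$ by definition. For $\varepsilon<\infty$, the cone $\mathcal C$ is generated by the independent vectors $(e^\varepsilon,1)$ and $(1,e^\varepsilon)$. Decomposing any design along them produces $\mu^\circ$, so (A1) gives $M(\mu,\eta)\preceq M(\mu^\circ,\eta)$. By (A2) and (A3), $\Sigma(f,S)\ge\Sigma(f,S^\circ)$ for every scheme.

Under $S^\circ$, the coordinates of $\widehat A$ sum to one, and each has variance $\gamma(1-\gamma)/(1-2\gamma)^2=\chi_\varepsilon$ given $A$. Hence $\Sigma(f,S^\circ)=\sigma_\varepsilon^2(f)$. Its minimum over $\mathcal F(r)$ exists by weak compactness, and $\mathcal L_\varepsilon(r)=\Lambda(V_\varepsilon(r))$.

Part (i) now follows from Theorem 3.2(i). In one dimension $\Lambda$ is strictly increasing, so $\Sigma_n\to V_\varepsilon(r)$ in probability, which gives (ii). Appendix C uses density of the list only to find a nearly optimal scheme, so $S^\circ$ alone suffices. $\square$

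*Proof of Proposition 3.3.* (a) Label the randomized responses $Z$ by groups, and let $Q$ be their transition matrix, so that $\widehat A=Q^{-1}e_Z$. Form $\widetilde B$ from $Qp$ as $B$ is formed from $p$. Both $\widetilde BQ$ and $B$ have kernel spanned by $p$, so $\widetilde BQ=\Psi B$ for an invertible $\Psi$. The proxy constraint is then $\Psi c$, so $\Psi$ is the scaling factor of CPF. Since $\mathbb E[u_{\theta^\star}\mid Z]=0$, the private covariance in CPF is

$$\Psi^{-1}\mathbb E\big[u_{\theta^\star}^2\widetilde Be_Ze_Z^\top\widetilde B^\top\big]\Psi^{-\top}=\Sigma(\theta^\star,S^\circ).$$

Taking $Q=I$ gives the non-private case.

(b) Pointwise continuity in $\theta$ and the moment bound make $\theta\mapsto(\ell_\theta,g_\theta)$ continuous in $L^2$. Its image $\mathcal G$ is therefore compact, hence weakly closed. By uniqueness, $\mathcal G\cap\mathcal F(r^\star)=\{\theta^\star\}$. Apply Theorem 3.2(i) and the optimality of $S^\circ$ just shown.

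(c) Let $\Xi=I-\mathbf 1\mathbf 1^\top/k$. For a constant scheme,

$$\Sigma(f,S)-\Sigma_\infty(f)=\mathbb E\big[u_f^2\,B\operatorname{Cov}(\widehat A\mid A)B^\top\big].$$

Randomized response draws a uniform label with probability $k\gamma$, so $\operatorname{Cov}(e_Z\mid A)\succeq\gamma\Xi$. Its decoder is $(e_Z-\gamma\mathbf 1)/\{\gamma(e^\varepsilon-1)\}$. Hence $\operatorname{Cov}(\widehat A\mid A)\succeq(K+e^\varepsilon)(e^\varepsilon-1)^{-2}\Xi$.

For $S'$, use unary encoding (Erlingsson et al., 2014): flip each bit of $e_A$ independently with probability $1/(1+e^{\varepsilon/2})$. As a function of $a$, the probability of a bit string $y$ is proportional to $e^{\varepsilon y_a}$, so this is a design. Debias each bit, apply $\Xi$, and add $\mathbf 1/k$. The resulting decoder is unbiased, with conditional covariance $\chi_{\varepsilon/2}\Xi$. The ratio of the two coefficients of $\Xi$ is the stated factor. $\square$
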